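# Angular Gaussian and Cauchy samples and the cost of exact simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angular Gaussian and Cauchy observations arise from normal vectors by discarding their lengths. We show that this loss can be undone exactly, in both the real and the complex case, and we determine the cost. From such observations with unknown parameter, a sequential procedure produces an exactly normal sample of size $\nu$ with the same parameter, up to one common scale factor. In fixed dimension and for $\nu\to\infty$, the least expected number of observations per normal vector tends to an explicit constant. As the dimension grows, this constant tends to about 1.39 in the real case and 1.20 in the complex case, although the ratio of Fisher informations tends to 1. These results follow from a general theorem: with free randomization, the asymptotic cost of simulating one model exactly from another is the largest ratio of their Kullback–Leibler divergences. We prove it for uniformly regular models on homogeneous spaces and for smooth models on a closed ball, the observed model being identifiable and non-degenerate.

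*AMS subject classifications:* 62B15; 62H11; 62L10; 65C10

*Keywords:* Angular Gaussian; Multivariate Cauchy; Comparison of experiments; Exact simulation; Bernoulli factory; Kullback–Leibler divergence; Symmetric spaces

## 1. Introduction

Auderset, Mazza and Ruh [1] treat the real and complex angular Gaussian and Cauchy models together by reducing them to normal laws, following Knight and Meyer [9]. An observation in any of these models is the axis of a central normal vector. The axis of a central elliptical vector has the same law, whatever the radial distribution. It is therefore natural to ask how much of normal theory can be recovered from axes alone.

This question has mostly been studied through the maximum likelihood estimate. For real vectors of dimension $p$, its asymptotic efficiency with respect to normal data is $p/(p+2)$ (Tyler [17]). In high dimension it has the limiting spectrum of a sample covariance matrix [20] and errors of the same order [5,10]. We ask for more: a procedure which reads axes, does not know the parameter, and returns a sample that is *exactly* normal up to scale. Every scale invariant method of normal multivariate analysis can then be applied with its exact finite sample distribution.

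The problem makes sense for any two models with a common parameter. With a fixed number of observations, it is Blackwell's comparison of experiments [2]. For finite parameter sets and large samples, that comparison is governed by a whole family of Rényi divergences [4,15]. If a small error in total variation is allowed, it belongs to Le Cam's theory [11], where Fisher information is the relevant quantity; see [12] for recent explicit reductions.

Exact simulation with a random number of observations is best known for coins, under the name of Bernoulli factory. Keane and O'Brien [8] settled its feasibility. Nacu and Peres [16] and Holtz, Nazarov and Peres [6] related the running time to smoothness, and lower bounds from estimation theory appear in [7,13]. Nacu and Peres also asked for the best rate at which a long sequence of new coins can be produced. For two parameter values and Brownian observations, Morris and Strack [14] express the expected observation time by Kullback–Leibler divergences. We know of no earlier result giving the optimal rate for general models with a continuous parameter.

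We prove that, under regularity conditions and with free randomization, the optimal number of observations from $P_\theta$ per exact observation from $Q_\theta$ is asymptotically

$$\sup_{\tau\ne\theta}\ \mathrm{KL}(Q_\theta\|Q_\tau)/\mathrm{KL}(P_\theta\|P_\tau).$$

One sequence of procedures attains this value at all $\theta$ simultaneously. The ratio of Fisher informations is only the contribution of parameters $\tau$ near $\theta$. For angular Gaussian observations with $p\ge3$, distant parameters make the cost strictly larger.

Section 2 introduces the models and Section 3 states the results (Theorems 1–3). Section 4 studies log-likelihood functions and gives the lower bound. Section 5 constructs exact simulators whose cost has the right order, and Section 6 obtains the right constant. Sections 7 and 8 treat the angular Gaussian model and models on a ball. The angular Gaussian constant is evaluated in Appendix A.

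## 2. Reduction of normal laws to angular Gaussian and Cauchy models

We use the notation of [1]. Let $\mathbb F=\mathbb R$ or $\mathbb C$, $i_{\mathbb R}=\frac12$, $i_{\mathbb C}=1$, $q\ge1$ and $p=q+1$. Let $\Theta_q^{\mathbb F}$ be the symmetric space of positive definite self-adjoint matrices of order $p$ and determinant 1. If $X\in\mathbb F^p$ has law $\mathcal N(0,\theta)$, its axis $[X]\in\mathbb F\mathrm P^q$ has the angular Gaussian law $\mathcal G_\theta$. The density of $\mathcal G_\theta$ with respect to the uniform law is

$$\big(x^*x/x^*\theta^{-1}x\big)^{i_{\mathbb F}p}.\tag{1}$$

In an affine chart, $(\mathcal G_\theta)$ is the $q$-variate Cauchy model with unknown location and scatter [1, Section 2]. All our statements about $\mathcal G_\theta$ thus apply to Cauchy observations.

Let $Y$ be a $p\times\nu$ matrix with independent columns of law $\mathcal N(0,\theta)$. We call $Y/(\operatorname{tr}YY^*)^{1/2}$ a *normal sample up to scale* and denote its law by $\mathcal N_\theta^\nu$. Only one scalar has been discarded from the whole sample. With respect to the uniform law on the unit sphere of $p\times\nu$ matrices, its density is

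$$(\operatorname{tr}\theta^{-1}yy^*)^{-i_{\mathbb F}p\nu}.\tag{2}$$

Now consider any two models $(P_\theta)$ and $(Q_\theta)$, $\theta\in\Theta$, on standard Borel spaces. We call them the *source* and the *target*. Let $X_1,X_2,\dots$ be independent of law $P_\theta$, and let $U$ be an independent uniform variable.

A *simulator* consists of a stopping time $N$ for the filtration $\sigma(U,X_1,\dots,X_n)$ and an output $Y$ determined by $U,X_1,\dots,X_N$. Neither rule may involve $\theta$. The simulator is *exact* if, for every $\theta\in\Theta$, $N$ is almost surely finite and $Y$ has law $Q_\theta$. Its *cost* is $E_\theta N$.

A non-negative function $w$ with $\int w\le1$ is called a *sub-density*. To draw from it means to return a point of density $w/\int w$ with probability $\int w$, and to declare failure otherwise.

## 3. Cost of exact simulation, main results

Let $\Theta$ be a connected homogeneous Riemannian manifold with distance $d$, for example $\mathbb R^m$ or $\Theta_q^{\mathbb F}$. Put

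$$\varphi(\theta,\tau)=\min\{d(\theta,\tau),d(\theta,\tau)^2\}.$$

We write $\nabla^kf(\theta)$ for the $k$th differential of $f\circ\mathrm{Exp}_\theta$ at 0. Its norm is the largest absolute $k$th derivative of $f$ along a unit speed geodesic through $\theta$. For a function $K(\theta,\tau)$, the symbol $\nabla$ acts on $\tau$.

Consider a sequence of models $(Q_\theta^\nu)$, $\nu\ge1$, with positive densities $g_\theta(y)=\exp\ell_\nu(\theta,y)$ of class $C^4$ in $\theta$. Call it *regular with divergence* $K$ if $K(\theta,\theta)=0$ and the following conditions hold.

**(R1)** For some constant $C$, for $1\le k\le4$ and for all values of the arguments,

$$|\nabla^k\ell_\nu|\le C\nu,\qquad|\nabla^kK|\le C,\qquad|\nabla K(\theta,\tau)-\nabla K(\theta',\tau)|\le Cd(\theta,\theta').$$

**(R2)** The quantity

$$\Delta(\theta,y)=\sup_\tau|\nu^{-1}\nabla\ell_\nu(\tau,y)+\nabla K(\theta,\tau)|$$

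satisfies $\sup_\theta\int\Delta(\theta,y)\,dQ_\theta^\nu(y)\to0$ as $\nu\to\infty$.

Then $K(\theta,\tau)=\lim\nu^{-1}\mathrm{KL}(Q_\theta^\nu\|Q_\tau^\nu)$. For independent identically distributed observations, (R1) holds as soon as the first four derivatives of the log-density are bounded, and (R2) is a uniform law of large numbers for the scores.

A source is *admissible* if the sequence $(P_\theta^{\otimes n})$ is regular and its divergence satisfies $K_P\ge c\varphi$ for some $c>0$. Given a regular sequence of targets with divergence $K_Q$, put

$$\kappa(\theta)=\sup_{\tau\ne\theta}\frac{K_Q(\theta,\tau)}{K_P(\theta,\tau)}.\tag{3}$$

**Theorem 1.** *Let $(P_\theta)$ be an admissible source and $(Q_\theta^\nu)$ a regular sequence of targets.*

(1) *For any exact simulators of $(Q_\theta^\nu)$, with stopping times $N_\nu$, and any $\varepsilon>0$,*

$$\sup_\theta\Pr\nolimits_\theta\{N_\nu\le(\kappa(\theta)-\varepsilon)\nu\}\to0\qquad(\nu\to\infty).$$

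(2) *There are exact simulators of $(Q_\theta^\nu)$, of finite cost for every $\nu$, such that*

$$\sup_\theta E_\theta|N_\nu/\nu-\kappa(\theta)|\to0\qquad(\nu\to\infty).$$

For the models of Section 2, the supremum (3) reduces to one variable.

**Theorem 2.** *Fix $q\ge1$. Both conclusions of Theorem 1 hold for the source $(\mathcal G_\theta)$ and the targets $(\mathcal N_\theta^\nu)$ on the whole of $\Theta_q^{\mathbb F}$. The function $\kappa$ is the constant*

$$\kappa_q^{\mathbb F}=\sup_{x>0}\frac{p\log(1+x/p)-\log(1+x)}{p\,E\log(1+x\xi)-\log(1+x)},\qquad\xi\sim\mathrm{Beta}(i_{\mathbb F},qi_{\mathbb F}).\tag{4}$$

*Moreover,*

(a) *$\kappa_1^{\mathbb R}=2$ and $\kappa_1^{\mathbb C}=3/2$;*

(b) *for $q\ge2$, $\kappa_q^{\mathbb F}$ is strictly larger than the ratio $1+1/(i_{\mathbb F}p)$ of Fisher informations;*

(c) *if $\zeta$ is a central normal variable in $\mathbb F$ with $E|\zeta|^2=1$, then*

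$$\lim_{q\to\infty}\kappa_q^{\mathbb F}=\sup_{s>0}\frac{\log(1+s)}{E\log(1+s|\zeta|^2)}>1.\tag{5}$$

Numerically, the limit (5) is about 1.39 for $\mathbb F=\mathbb R$ and 1.20 for $\mathbb F=\mathbb C$.

On a compact parameter set, the scores need not be bounded. Let $D$ be a closed ball in $\mathbb R^m$. Call a model *smooth on* $D$ if it has positive densities $f_\theta$ of class $C^4$ in $\theta$ on a neighbourhood $O$ of $D$, and if the envelope

$$H(x)=\sup\{|\nabla^k\log f_\theta(x)|:\theta\in O,\ 1\le k\le4\}$$

satisfies $\sup_{\theta\in O}E_\theta H^b<\infty$ for every $b>0$. An exponential family is smooth on every closed ball in the interior of its natural parameter space.

**Theorem 3.** *Let $(P_\theta)$ and $(Q_\theta)$ be smooth on $D$. Suppose that $\theta\mapsto P_\theta$ is injective on $D$, with non-singular Fisher information. Put*

$$\kappa_D(\theta)=\sup_{\tau\in D\setminus\{\theta\}}\mathrm{KL}(Q_\theta\|Q_\tau)/\mathrm{KL}(P_\theta\|P_\tau).$$

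(1) *Any simulators of $(Q_\theta^{\otimes\nu})$ that are exact on $D$ satisfy $\Pr_\theta\{N_\nu\le(\kappa_D(\theta)-\varepsilon)\nu\}\to0$ for all $\theta\in D$ and $\varepsilon>0$.*

(2) *There are simulators, exact on $D$, with $\limsup_\nu\sup_{\theta\in D}(E_\theta N_\nu/\nu-\kappa_D(\theta))\le0$.*

We note some consequences and complements.

- Theorem 2 applies to independent central elliptical vectors with a common shape and no atom at the origin. Their radial laws may be unknown, unequal and without moments.

- Let $D\subset(0,1)$ be a closed interval, and let $f$ be of class $C^4$ near $D$, with values in $(0,1)$. Theorem 3 gives the optimal rate for turning $\theta$-coins into $f(\theta)$-coins. This solves the rate problem of [16] for such $f$, in the version where auxiliary randomness is free.

- In Theorem 2 the variable $U$ is superfluous. The modulus of a cross-ratio of $q+3$ observations is a projective invariant, so its law is known. This law has no atoms and can supply $U$.

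- The common scale factor in Theorem 2 cannot be removed by the convention $\det\theta=1$. By Wald's identity and data processing, an exact simulator of finite cost satisfies $E_\theta N\cdot K_P(\theta,\tau)\ge\mathrm{KL}(Q_\theta\|Q_\tau)$. For $Q_\theta=\mathcal N(0,\theta)$, the right side is $i_{\mathbb F}(\operatorname{tr}\tau^{-1}\theta-p)$. It grows exponentially with $d(\theta,\tau)$, whereas $K_P$ grows linearly. The cost is therefore infinite.

**Remark 1.** The dimension is fixed while $\nu\to\infty$; we claim no uniformity in $q$. The cost counts observations only, not arithmetic operations.

## 4. Behaviour of log-likelihood functions and the lower bound

From now on, $c$ and $C$ denote positive constants whose values may change. We use the following standard consequences of homogeneity.

- Changes between nearby normal coordinates have uniformly bounded derivatives.
- For $0<\rho\le1$, a $\rho$-separated set has at most $Ce^{Cs}$ points in a ball of radius $s\rho$.
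- There is a partition of unity of bounded multiplicity, subordinate to balls of radius $\rho$ with $c\rho$-separated centres, whose $k$th derivatives are at most $C\rho^{-k}$ for $k\le4$.

Nearby tangent spaces are identified by parallel transport.

For a regular sequence, put

$$Z(\theta,y)=\nu^{-1/2}\nabla\ell_\nu(\theta,y),\qquad J_\theta=\nabla^2K(\theta,\theta).$$

Since $K\ge0$, we have $\nabla K(\theta,\theta)=0$, $J_\theta\ge0$ and $K\le C\varphi$. By (R1), $\Delta$ is bounded and is Lipschitz in $\theta$, uniformly in $\nu$ and $y$.

**Lemma 1.** *Write $Z=Z(\theta,y)$ and $\Delta=\Delta(\theta,y)$.*

(a) *For all $\theta,\tau,y$,*

$$|\ell_\nu(\theta,y)-\ell_\nu(\tau,y)-\nu K(\theta,\tau)|\le|Z|\sqrt\nu\,d(\theta,\tau)+C\sqrt\Delta\,\nu\varphi(\theta,\tau).\tag{6}$$

*The left side is also at most $\nu\Delta\,d(\theta,\tau)$.*

(b) *If $\tau=\mathrm{Exp}_\theta(h/\sqrt\nu)$ and $h$ stays bounded, then, up to errors $O(\sqrt\Delta+\nu^{-1/4})$,*

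$$\ell_\nu(\tau,y)-\ell_\nu(\theta,y)=h'Z-\tfrac12h'J_\theta h,\qquad Z(\tau,y)=Z-J_\theta h,\qquad J_\tau=J_\theta.$$

(c) *Under $Q_\theta^\nu$, we have $Ee^{h'Z}\le e^{C|h|^2}$ for all $h$, and $Z$ is asymptotically $\mathcal N(0,J_\theta)$, uniformly in $\theta$.*

**Proof.** Along any unit speed geodesic, the function $\nu^{-1}\ell_\nu(\cdot,y)+K(\theta,\cdot)$ has first derivative bounded by $\Delta$ and third derivative bounded by $C$. By Landau's inequality, its second derivative is bounded by $C\sqrt\Delta$. Taylor's formula gives (6) when $d\le1$, and the bound on the first derivative gives the rest of (a).

The same argument applied to $K(\theta,\cdot)-K(\tau,\cdot)$ gives $J_\tau=J_\theta+O(d^{1/2})$. Taylor's formula now yields (b).

For every $h$, the likelihood ratio in (b) has mean 1 and is at least $\exp(h'Z-C|h|^2)$. This gives the bound in (c). With (b), (R2) and uniform integrability, we get $Ee^{h'Z}-\exp(h'J_\theta h/2)\to0$ uniformly in $\theta$. $\square$

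For the source we write $L_n,Z^P,\Delta^P,I_\theta$ in place of $\ell_\nu,Z,\Delta,J_\theta$. Admissibility implies that the Fisher information $I_\theta$ is uniformly positive definite.

**Lemma 2.** *The function $\kappa$ is bounded and uniformly continuous, and $J_\theta\le\kappa(\theta)I_\theta$. For small $s>0$, restricting the supremum (3) to $d(\theta,\tau)\ge s$ lowers it by at most $Cs$.*

**Proof.** Boundedness follows from $K_Q\le C\varphi$ and $K_P\ge c\varphi$. At $\tau=\mathrm{Exp}_\theta(sv)$ with $|v|=1$, the ratio in (3) equals $v'J_\theta v/v'I_\theta v+O(s)$. This proves the matrix inequality and the last assertion.

By (R1), both divergences satisfy

$$|K(\theta,\tau)-K(\theta',\tau)|\le Cd(\theta,\theta')(1+d(\theta,\tau)).$$

Hence $\kappa(\theta)\le\kappa(\theta')+Cs+Cd(\theta,\theta')/s^2$ whenever $d(\theta,\theta')\le s/2$. $\square$

The lower bound is a change of measure of the kind used by Wald [19] and Chernoff [3].

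**Proof of Theorem 1, part (1).** We may suppose that $\kappa(\theta)\ge\varepsilon$. Put $n=\lfloor(\kappa(\theta)-\varepsilon)\nu\rfloor$. By Lemma 2 there is an $s>0$, depending only on $\varepsilon$, and a point $\tau$ with

$$d(\theta,\tau)\ge s,\qquad K_Q(\theta,\tau)\ge(\kappa(\theta)-\varepsilon/2)K_P(\theta,\tau).$$

We omit the arguments $(\theta,\tau)$ and put $\delta=\varepsilon\nu K_P/8$. Since $K_P\ge cs\,d$, Lemma 1(a) and (R2) show that the inequalities

$$L_n(\theta)-L_n(\tau)\le nK_P+\delta,\qquad\ell_\nu(\theta,Y)-\ell_\nu(\tau,Y)\ge\nu K_Q-\delta$$

hold with $\Pr_\theta$-probability tending to 1, uniformly in $\theta$.

Let $\mathcal E$ be the event that they hold and $N_\nu\le n$. It depends only on $U,X_1,\dots,X_n$. Exactness at $\tau$ and Markov's inequality give $\Pr_\tau(\mathcal E)\le e^{-\nu K_Q+\delta}$. Thus

$$\Pr\nolimits_\theta(\mathcal E)\le e^{nK_P+\delta}\Pr\nolimits_\tau(\mathcal E)\le e^{-2\delta}\to0.\qquad\square$$

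## 5. Exact simulation up to a constant factor

In this section, constants depend only on $\Theta$ and the admissible source.

Let $M\ge1$. Let $r(\theta,y)>0$ be measurable and of class $C^3$ in $\theta$. Given $W\ge1$, call a pair $(t,y)$ *$W$-tame* if

$$|\nabla^kr(\tau,y)|\le(MW)^kr(\tau,y)\qquad(1\le k\le3,\ d(t,\tau)<1/(MW)),\tag{7}$$

$$r(t,y)\le W\,r(\theta,y)\exp\{(MW)^2\varphi(t,\theta)\}\qquad(\theta\in\Theta).\tag{8}$$

These conditions become weaker as $W$ increases.

**Proposition 1.** *There are constants $b$ and $C$ with the following property. Suppose that every pair $(t,y)$ is $W(t,y)$-tame, where $W$ is a finite measurable function with*

$$\int W(t,y)^b\,r(t,y)\,dy\le B\quad\text{for all }t.$$

*Then the model with densities proportional to $r(\theta,\cdot)$ has an exact simulator with*

$$E_\theta N\le CBM^2\Big/\int r(\theta,y)\,dy.$$

As in Keane and O'Brien [8], we subtract a simulable approximation from $r$ and repeat the operation on the remainder. The remainders must stay positive even where $r$ is exponentially small. Their masses must also decrease faster than the sample sizes increase. For this we need an approximation that controls relative errors together with their derivatives.

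**Lemma 3.** *There are constants $c_0>0$, $C_0\ge1$ and, for all large $n$, a random measure $\mu_n$ on $\Theta$, determined by $X_1,\dots,X_n$ and of mass at most $C_0$, such that the operator $\mathcal A_nf(\theta)=E_\theta\int f\,d\mu_n$ has the following property.*

*Let $1\le\lambda\le\sqrt n$, let $f$ be of class $C^3$, and let $\omega$ be a positive function. Suppose that for all $t\in\operatorname{supp}f$ and $\theta\in\Theta$,*

$$|\nabla^kf(t)|\le\lambda^k\omega(t)\quad(0\le k\le3),\qquad\omega(t)\le\omega(\theta)e^{1+c_0n\varphi(t,\theta)}.\tag{9}$$

*Then, everywhere on $\Theta$,*

$$|\nabla^k(\mathcal A_nf-f)|\le C_0\lambda^{k+1}n^{-1/2}\omega\quad(0\le k\le2),\qquad|\nabla^3(\mathcal A_nf-f)|\le C_0\lambda^3\omega.$$

**Proof.** The $k$th derivative of $e^{L_n}$ is bounded by $Cn^{k/2}(1+|Z^P|)^ke^{L_n}$. By Lemma 1(c), every square integrable statistic $\Phi$ of $n$ observations therefore satisfies

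$$|\nabla^kE_\theta\Phi|\le Cn^{k/2}(E_\theta\Phi^2)^{1/2}\qquad(0\le k\le4).\tag{10}$$

*Construction.* Take a partition of unity $(\alpha_i)$ subordinate to balls of a small radius $\rho$ with centres $\theta_i$. Let $V_i$ be the score of one observation at $\theta_i$. Let $\bar V_i$ be its sample mean, and put $m_i(\theta)=E_\theta V_i$.

The differential of $m_i$ at $\theta_i$ is $I_{\theta_i}$. So there is a radius $\rho_1\le1$, independent of $i$ and $\rho$, such that $m_i$ is a bi-Lipschitz chart on the ball of radius $\rho_1$ about $\theta_i$. This chart and its inverse have uniformly bounded derivatives up to order 3. Let $T_i$ be the point of this ball with $m_i(T_i)=\bar V_i$, if there is one.

Let $\mathcal E_i$ be the event

$$L_n(\tau)-L_n(\theta_i)\le-c_1n\,d(\theta_i,\tau)\quad\text{whenever }d(\theta_i,\tau)\ge\rho_1.$$

Choose $c_1$ small, and then $\rho<\rho_1/4$ and $\eta_0>0$ small. By Lemma 1(a) and $K_P\ge c\varphi$, the event $\mathcal E_i$ holds whenever $d(\theta,\theta_i)<2\rho$ and $\Delta^P(\theta)\le\eta_0$. Changing one observation changes $\Delta^P$ by at most $C/n$. So (R2) and the bounded differences inequality give

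$$\Pr\nolimits_\theta(\mathcal E_i^c)\le Ce^{-cn}\qquad(d(\theta,\theta_i)<2\rho).\tag{11}$$

Define

$$\mu_n=\sum_i1_{\mathcal E_i}\,\alpha_i(T_i)\,\delta_{T_i},$$

omitting the terms for which $T_i$ is undefined. Two events $\mathcal E_i$ whose centres are at distance at least $\rho_1$ are incompatible. Hence the mass of $\mu_n$ is bounded.

Let $F_i=(\alpha_if)\circ m_i^{-1}$, extended by zero. Then $\mathcal A_nf(\theta)=\sum_iE_\theta[1_{\mathcal E_i}F_i(\bar V_i)]$. Fix $\theta$ and put $d_i=d(\theta,\theta_i)$.

*Terms with $d_i\ge2\rho$.* Here $\alpha_if$ vanishes near $\theta$. The probability that $1_{\mathcal E_i}F_i(\bar V_i)\ne0$ is at most $Ce^{-cnd_i}$. For $d_i\ge\rho_1$ this follows by changing measure to $\theta_i$, and for $d_i<\rho_1$ from Hoeffding's inequality. By (9), $|F_i|\le\omega(\theta)e^{1+2c_0nd_i}$. If $c_0$ is small, (10) bounds the sum of these terms, and its first three derivatives, by $Ce^{-cn}\omega(\theta)$.

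*Terms with $d_i<2\rho$.* Their number is bounded. By (10) and (11), removing the indicators causes another error $Ce^{-cn}\omega(\theta)$, if $c_0$ is small.

Write $F_i=\Pi+\Psi$, where $\Pi$ is the Taylor polynomial of degree 2 at $v_0=m_i(\theta)$. By (9),

$$|\Psi(v)|\le C\lambda^3\omega(\theta)\,|v-v_0|^3e^{Cc_0n|v-v_0|^2}.$$

For small $c_0$, Hoeffding's inequality and (10) bound the $k$th derivative of $\tau\mapsto E_\tau\Psi(\bar V_i)$ at $\theta$ by $C\lambda^3n^{(k-3)/2}\omega(\theta)$. The function $\Psi\circ m_i$ and its first two derivatives vanish at $\theta$. Its third derivative there is at most $C\lambda^3\omega(\theta)$. Finally,

$$E_\tau\Pi(\bar V_i)-\Pi(m_i(\tau))=\frac1{2n}\operatorname{tr}(\nabla^2\Pi\,\operatorname{Cov}_\tau V_i).$$

This function and its first three derivatives are at most $C\lambda^2n^{-1}\omega(\theta)$.

Altogether, the $k$th derivative of $\mathcal A_nf-f$ at $\theta$ is at most $C(\lambda^2n^{-1}+\lambda^3n^{(k-3)/2})\omega(\theta)$. As $1\le\lambda\le\sqrt n$, the lemma follows. $\square$

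**Proof of Proposition 1.** Put

$$\Lambda=256C_0,\qquad\sigma=32C_0/\Lambda^3,\qquad b=\log_2(1/\sigma).$$

Then $4\sigma\Lambda^2=1/2$. With a large constant $A$, put for $j\ge0$

$$\lambda_j=AM\Lambda^j,\qquad n_j=\lceil A4^j\lambda_j^2\rceil.$$

We fix $y$ and omit it from the notation.

*Cut-off functions.* Let $\Omega_j$ be the closed set of points $t$ such that $(t,y)$ is $2^j$-tame. Take a partition of unity subordinate to balls of radius $2^{-j-2}/M$. Let $\chi_j$ be the sum of its members whose supports meet $\Omega_j$. This construction is measurable in $y$, since the supports are compact and $\Omega_j$ is closed.

We have $\chi_j=1$ on $\Omega_j$ and $|\nabla^k\chi_j|\le C(2^jM)^k$. The support of $\chi_j$ lies within $2^{-j-1}/M$ of $\Omega_j$. Put

$$\psi_j=1-(1-\sigma)\chi_j\in[\sigma,1],\qquad\omega_j=r\,\psi_0\cdots\psi_{j-1}.$$

For large $A$ and $k\le3$, we have $|\nabla^k\chi_j|\le\lambda_j^k$ and $|\nabla^k\psi_j|\le\lambda_j^k\psi_j$. By (7) and Leibniz's rule,

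$$|\nabla^k\omega_j|\le(C2^jM/\sigma)^k\omega_j\le\lambda_j^k\omega_j\tag{12}$$

at all points at distance less than $2^{-j}/M$ from $\Omega_j$.

We check that $\omega_j$ satisfies the second condition in (9), with $n=n_j$, for $t\in\operatorname{supp}\chi_j$. If $d(t,\theta)\le1/\lambda_j$, this follows from (12). Otherwise $\lambda_j^2\varphi(t,\theta)\ge1$. Applying (7) and (8) at a point of $\Omega_j$ nearest to $t$, we get, for large $A$,

$$\log\frac{\omega_j(t)}{\omega_j(\theta)}\le j\log\frac2\sigma+2+4(2^jM)^2\varphi(t,\theta)\le C(j+1)\lambda_j^2\varphi(t,\theta)\le c_0n_j\varphi(t,\theta).$$

*The recursion.* Starting from $r_0=r$, define

$$f_j=(1-\sigma)\chi_jr_j,\qquad r_{j+1}=r_j-\mathcal A_{n_j}f_j.$$

The differences $e_j=r_j-\omega_j$ satisfy $e_0=0$ and

$$e_{j+1}=\psi_je_j+(f_j-\mathcal A_{n_j}f_j).\tag{13}$$

We claim that, everywhere on $\Theta$,

$$|e_j|\le(\tfrac12-2^{-j-1})\omega_j,\qquad|\nabla^ke_j|\le\lambda_j^k\omega_j\quad(1\le k\le3).\tag{14}$$

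Suppose that (14) holds for $j$. With (12), it gives $|\nabla^kf_j|\le16\lambda_j^k\omega_j$. Apply Lemma 3 to $f_j/16$, and use $\omega_j\le\omega_{j+1}/\sigma$ and $16C_0/\sigma=\Lambda^3/2$. If $A\ge4\Lambda^6$, the $k$th derivative of the last term of (13) is at most

$$2^{-j-2}\lambda_j^k\,\omega_{j+1}\quad(0\le k\le2),\qquad\tfrac12\Lambda^3\lambda_j^3\,\omega_{j+1}\quad(k=3).$$

On the other hand, $|\psi_je_j|\le(\frac12-2^{-j-1})\omega_{j+1}$ and $|\nabla^k(\psi_je_j)|\le2^k\lambda_j^k\omega_{j+1}$. Since $\lambda_{j+1}=\Lambda\lambda_j$, adding these bounds proves (14) for $j+1$.

In particular, $0\le f_j\le r_j\le2\omega_j$. We have $\psi_i(t)=\sigma$ as soon as $2^i\ge W(t,y)$, so $\omega_j\le\sigma^{j-1}W^br$. It follows that $r_j\to0$ pointwise, and that

$$r=\sum_{j\ge0}\mathcal A_{n_j}f_j,\qquad\sup_t\int f_j(t,y)\,dy\le2B\sigma^{j-1}.\tag{15}$$

*The simulator.* One trial runs as follows. Choose $j$ with probability $(1-\sigma)\sigma^j$. Read $n_j$ new observations and draw from

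$$y\mapsto\frac1{2C_0B\sigma^{j-1}}\int f_j(t,y)\,d\mu_{n_j}(t),$$

which is a sub-density by (15). Again by (15), the output of a trial has the sub-density $\sigma(1-\sigma)r(\theta,y)/(2C_0B)$. The expected number of observations in a trial is at most

$$CM^2\sum_j(4\sigma\Lambda^2)^j\le CM^2.$$

Repeat independent trials until one succeeds. The output has the required law, and Wald's identity gives the cost. $\square$

## 6. Attaining the lower bound

We prove part (2) of Theorem 1. A first phase reads about $\kappa(\theta)\nu$ observations and succeeds with high probability. The sub-density of its output lies below $g_\theta$ for *every* $\theta$. After a failure, Proposition 1 supplies the missing part of $g_\theta$.

By (R1), for $k\le4$,

$$|\nabla^kg_\theta|\le C\nu^{k/2}(1+|Z(\theta,y)|)^kg_\theta,\qquad\log\frac{g_t}{g_\theta}\le1+C(1+|Z(t,y)|^2)\,\nu\varphi(t,\theta).\tag{16}$$

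Moreover, $|Z|$ changes by at most $C$ over a distance $\nu^{-1/2}$. So Proposition 1 applies to $r=g$, with $M=\sqrt\nu$ and $W=C(1+|Z|)$. This gives exact simulators of cost $O(\nu)$ for all $\nu$, and it remains to treat large $\nu$.

Fix $\varepsilon>0$ and then a large number $R$. In this section, constants may depend on $\varepsilon$ but not on $R$. The symbol $o(1)$ refers to $\nu\to\infty$ for fixed $\varepsilon$ and $R$, and is uniform in $\theta$ and $y$.

Choose $\eta=\eta_\nu\to0$ so slowly that $\eta\sqrt\nu\to\infty$ and that the expectations of $\Delta$ and $\Delta^P$ are $o(\eta)$. We require this uniformly in $\theta$ and in the source sample size $n\ge\varepsilon\nu$.

### 6.1. The first phase

For a source sample of size $n\ge\varepsilon\nu$, let $T$ be a point such that

$$\nabla L_n(T)=0,\qquad\Delta^P(T)\le\eta,$$

if one exists. By (6), for large $\nu$ such a point is the unique maximum of $L_n$.

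If $\Delta^P(\theta)\le\eta/2$ and $Z^P(\theta)$ stays bounded, (6) shows that $L_n$ has a maximum within $O(n^{-1/2})$ of $\theta$. This maximum qualifies as $T$. Thus $T$ exists with probability $1-o(1)$. By Lemma 1(b) and (c), $\sqrt n\,\mathrm{Exp}_\theta^{-1}T$ is asymptotically $\mathcal N(0,I_\theta^{-1})$, uniformly in $\theta$.

Use $\lceil\varepsilon\nu\rceil$ observations to compute a pilot estimate $T'$ of this kind. Let $a$ be the least multiple of $\varepsilon$ with $a\ge\kappa(T')+3\varepsilon$, and put $a=3\varepsilon$ if $T'$ is undefined. By Lemma 2, $a$ takes finitely many values, and with probability $1-o(1)$

$$\kappa(\theta)+2\varepsilon\le a\le\kappa(\theta)+5\varepsilon.\tag{17}$$

Wherever $\kappa(t)<a$, define

$$B_t=(aI_t-J_t)^{-1},\qquad G_t(z)=\det(1+B_tJ_t)^{1/2}\exp(-\tfrac12z'B_tz).$$

Put $\Gamma(t,y)=g_t(y)\,G_t(Z(t,y))$ if

$$\kappa(t)\le a-\varepsilon,\qquad|Z(t,y)|\le R,\qquad\Delta(t,y)\le\eta,\tag{18}$$

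and $\Gamma(t,y)=0$ otherwise. Under (18), $B_t$ and $G_t$ are bounded. The mean of $G_t$ under $\mathcal N(0,J_t)$ is 1, so $\int\Gamma(t,y)\,dy\le1+o(1)$ by Lemma 1(c).

Now read $n=\lceil a\nu\rceil$ new observations, compute $T$, and draw from the sub-density $(1-1/R)\Gamma(T,\cdot)$. If $T$ is undefined, set $\Gamma(T,\cdot)=0$. This completes the first phase. Its cost is at most $(\kappa(\theta)+6\varepsilon+o(1))\nu$. Its output has the sub-density $(1-1/R)k_\theta$, where

$$k_\theta(y)=E_\theta\Gamma(T,y).$$

**Lemma 4.** *There is a constant $c_2>0$ such that, for large $R$ and $\nu\ge\nu_0(\varepsilon,R)$,*

(a) *$k_\theta(y)\le(1+e^{-R})g_\theta(y)$ for all $\theta,y$;*

(b) *$k_\theta(y)\ge(1-e^{-R})g_\theta(y)$ if $\Delta(\theta,y)\le\eta/2$ and $|Z(\theta,y)|\le c_2R$;*

(c) *$|\nabla^jk_\theta(y)|\le CR^4\nu^{j/2}g_\theta(y)$ for all $\theta,y$ and $j\le4$.*

**Proof.** We first condition on $a$. Put $s=\sqrt\nu\,d(T,\theta)$.

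*Large values of $s$.* Partition $\Theta$ into cells of radius at most $\nu^{-1/2}$ about the points of a maximal $\nu^{-1/2}$-separated set. Suppose that $T$ lies in the cell of $t$ and that $\Gamma(T,y)>0$. As $\nabla L_n(T)=0$, we have $L_n(T)-L_n(t)\le C$. Applying (6) at $T$ to both models gives

$$e^{L_n(\theta)-L_n(t)}\frac{\Gamma(T,y)}{g_\theta(y)}\le C\exp\{Rs+\nu K_Q(T,\theta)-nK_P(T,\theta)+C\sqrt\eta\,\nu\varphi(T,\theta)\}.$$

This is where the definition of $\kappa$ enters. By (18), $K_Q(T,\theta)\le(a-\varepsilon)K_P(T,\theta)$. The right side is therefore at most

$$C\exp\{Rs-c\min(s^2,\sqrt\nu\,s)\}.$$

Integrate this bound, on the event that $T$ lies in the cell of $t$, with respect to $P_t^{\otimes n}$. Then sum over the cells, of which at most $Ce^{Cs}$ lie within distance $s/\sqrt\nu$ of $\theta$. We obtain a constant $C_1$ such that, if $S\ge C_1R$ and $\sqrt\nu\ge C_1R$,

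$$E_\theta[(1+s)^4\Gamma(T,y);\ s>S]\le Ce^{-S}g_\theta(y).\tag{19}$$

*Bounded values of $s$.* Fix $S$. The event $s\le S$ contributes nothing unless

$$\Delta(\theta,y)\le2\eta,\qquad|Z(\theta,y)|\le R+CS,\qquad\kappa(\theta)\le a-\varepsilon/2.$$

In that case, put $h=\sqrt\nu\,\mathrm{Exp}_\theta^{-1}T$ and $Z=Z(\theta,y)$. By Lemma 1(b), if $s\le S$ and (18) holds at $T$,

$$\frac{\Gamma(T,y)}{g_\theta(y)}=(1+o(1))\exp(h'Z-\tfrac12h'J_\theta h)\,G_\theta(Z-J_\theta h).\tag{20}$$

The vector $h$ is asymptotically $\mathcal N(0,(aI_\theta)^{-1})$. Multiply this normal density by the last two factors of (20) and complete the square. The product is again a probability density in $h$, namely that of

$$\tilde h=(aI_\theta)^{-1}(Z+w),\qquad w\sim\mathcal N(0,aI_\theta-J_\theta).$$

So the event $s\le S$ contributes at most $1+o(1)$ to $k_\theta/g_\theta$. The convergence is uniform because $I_\theta,J_\theta,B_\theta$ and $Z$ stay in compact sets. Together with (19) for large $S$, this proves (a).

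Suppose now that (17) and the hypotheses of (b) hold. For $s\le S$, the first and third conditions of (18) then hold at $T$. The contribution of this event is at least

$$\Pr\{|\tilde h|<S,\ |Z-J_\theta\tilde h|<R-1\}-o(1).$$

For $S=C_1R$ and small $c_2$, this is at least $1-Ce^{-cR^2}-o(1)$. Since (17) has probability $1-o(1)$, we get (b).

*Derivatives.* Since $\nabla L_n(T)=0$, we have $|Z^P(\theta)|\le Cs$. For fixed $a$, differentiation of the likelihood therefore gives

$$|\nabla^jE_\theta\Gamma(T,y)|\le C\nu^{j/2}E_\theta[(1+s)^4\Gamma(T,y)].$$

By (19) with $S=C_1R$ and the bound (a) for fixed $a$, this is at most $CR^4\nu^{j/2}g_\theta(y)$. By (10), the probabilities of the values of $a$ have $j$th derivatives $O(\nu^{j/2})$. Leibniz's rule gives (c). $\square$

### 6.2. The second phase

Put $F=k_\theta/g_\theta$ and

$$r(\theta,y)=R\,[g_\theta(y)-(1-1/R)k_\theta(y)]=g_\theta(y)\,[1+(R-1)(1-F)].\tag{21}$$

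By Lemma 4(a), $g_\theta/2\le r\le Rg_\theta$. We apply Proposition 1 with $M=\sqrt\nu$. By (16) and Lemma 4(c), every pair $(t,y)$ is tame with

$$W=CR^5(1+|Z(t,y)|).$$

A better bound holds for most pairs. Call $(t,y)$ *good* if $\Delta(t,y)\le\eta/4$ and $|Z(t,y)|\le c_2R/2$. Within distance $2\nu^{-1/2}$ of such a point $t$, Lemma 4 and (R1) give

$$|F-1|\le e^{-R},\qquad|\nabla^4F|\le CR^8\nu^2.$$

Interpolate between these bounds along geodesics. For large $R$, we find that within distance $\nu^{-1/2}$ of $t$,

$$|\nabla^jF|\le Ce^{-R/4}R^8\nu^{j/2}\le\nu^{j/2}/R\qquad(1\le j\le3).$$

There the last bracket in (21) lies between $\frac12$ and 2, and its $j$th derivative is at most $\nu^{j/2}$. By (16), a good pair is therefore tame with $W=C(1+|Z(t,y)|)$.

By Lemma 1(c) and the choice of $\eta$, the $Q_t^\nu$-probability that $(t,y)$ is not good is at most $Ce^{-cR^2}+o(1)$. The Cauchy–Schwarz inequality yields

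$$\int W^br\,dy\le C+CR^{5b+1}\big(e^{-cR^2}+o(1)\big)^{1/2}\le B$$

for $\nu\ge\nu_0(\varepsilon,R)$, where $B$ does not depend on $R$.

The first phase fails with probability $R^{-1}\int r(\theta,y)\,dy$. In that case, run the simulator of Proposition 1 on new observations. The final output has the density

$$(1-1/R)k_\theta+r(\theta,\cdot)/R=g_\theta,$$

so the simulator is exact. The second phase adds at most $CB\nu/R$ to the cost. Hence

$$\sup_\theta\,(E_\theta N/\nu-\kappa(\theta))\le6\varepsilon+CB/R+o(1).$$

Choose $R$ such that $CB/R\le\varepsilon$, and let $\varepsilon$ tend to zero sufficiently slowly with $\nu$. This gives $\limsup_\nu\sup_\theta(E_\theta N_\nu/\nu-\kappa(\theta))\le0$. Since $\kappa$ is bounded, part (1) shows that $E_\theta(\kappa(\theta)-N_\nu/\nu)^+\to0$ uniformly. These two facts complete the proof of Theorem 1. $\square$

## 7. The angular Gaussian case

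We prove Theorem 2, except for assertions (a)–(c), which are left to Appendix A.

*Regularity.* By (1) and (2), both log-likelihood functions are built from the functions $\tau\mapsto\log\operatorname{tr}(\tau^{-1}S)$, where $S\ne0$ is positive semidefinite. Their derivatives of any given positive order are uniformly bounded. Indeed, by invariance we may take $\tau=1$ and $\operatorname{tr}S=1$, and such matrices $S$ form a compact set.

Along the geodesic $\tau^{1/2}e^{tv}\tau^{1/2}$, the derivative at $t=0$ is

$$-\frac{\operatorname{tr}(v\,\tau^{-1/2}S\tau^{-1/2})}{\operatorname{tr}(\tau^{-1}S)}.\tag{22}$$

For the source, $S=xx^*$. For $|v|=1$, the functions (22) of $x$ are uniformly bounded ratios of quadratic forms. Their subgraphs are positivity sets of functions in a fixed finite-dimensional vector space. They therefore form a Vapnik–Chervonenkis class, and the law of large numbers holds for it uniformly in the underlying law [18, Sections 2.6 and 2.8]. This is (R2).

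Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\tau^{-1}\theta$, and let $u$ be uniform on the unit sphere of $\mathbb F^p$. Then

$$K_P(\theta,\tau)=i_{\mathbb F}p\,E\log\sum_j\lambda_j|u_j|^2.\tag{23}$$

By [1, Theorem 2], this function of $\tau$ is convex along geodesics. At $\tau=\theta=1$, its second derivative in the direction $v$ is $i_{\mathbb F}p\,E[\|vu\|^2-(u^*vu)^2]$. This is positive for every non-zero self-adjoint $v$ of trace zero. Convexity and invariance give $K_P\ge c\varphi$, so the source is admissible.

For the targets, put

$$K_Q(\theta,\tau)=i_{\mathbb F}p\log\frac{\operatorname{tr}\tau^{-1}\theta}p=i_{\mathbb F}p\log\frac{\lambda_1+\dots+\lambda_p}p.\tag{24}$$

If $e^{-s}S'\le S\le e^sS'$, the expressions (22) for $S$ and $S'$ differ by at most $Cs|v|$, uniformly in $\tau$. This gives the last condition in (R1). It also gives (R2), because a scalar multiple of $\theta^{-1/2}YY^*\theta^{-1/2}$ tends in probability to the unit matrix and has a law free of $\theta$. So Theorem 1 applies.

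*Reduction to one variable.* Fix the sum of the $\lambda_j$; their product is 1. This fixes (24) and leaves a compact set on which to minimize (23).

Let $\gamma_1,\dots,\gamma_p$ be independent gamma variables of shape $i_{\mathbb F}$. The vector $(|u_j|^2)$ has the law of $(\gamma_j/\sum_i\gamma_i)$. Up to an additive constant, the expectation in (23) is therefore

$$E\log\sum_j\lambda_j\gamma_j=\int_0^\infty\Big(e^{-t}-\prod_j(1+t\lambda_j)^{-i_{\mathbb F}}\Big)\frac{dt}t.$$

Vary three of the $\lambda_j$, keeping their sum $e_1$ and product $e_3$ fixed. The integral is strictly increasing in their second elementary symmetric function $e_2$. The three numbers are the positive roots of

$$z^2-e_1z-e_3/z=-e_2.$$

So $e_2$ is smallest when $-e_2$ is the local maximum of the left side, that is, when the two smaller roots coincide.

At a minimum of (23) this holds for every triple. Thus $(\lambda_j)$ is, up to order, proportional to $(1+x,1,\dots,1)$ with $x\ge0$. For $p=2$ this form is automatic. Substituting it into (23) and (24), with $\xi=|u_1|^2$, gives (4). $\square$

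## 8. Models on a ball

**Proof of Theorem 3.** Part (1) is proved as in Section 4, with a fixed $\tau\in D$ and the ordinary law of large numbers.

For part (2), fix $0<\varepsilon<1$. We reduce to Theorem 1 in three steps. The moment conditions on the envelopes give uniform integrability, which justifies differentiation and passage to the limit under the integrals below.

*Step 1: a finite source.* For either model, the function $K(\theta,\theta+sv)/s^2$, where $|v|=1$, extends continuously to $s=0$. Its value there is half the Fisher information in the direction $v$. For the source, this function is positive when both arguments of $K$ lie in $D$. By compactness it remains positive on a slightly larger ball $D'$.

The ratio of the two extended functions is uniformly continuous. At each point of $D$, one of $v$ and $-v$ is a limit of directions pointing into $D$. So the value of the ratio at $s=0$ is at most $\kappa_D$. It follows that $\kappa_{D'}\le\kappa_D+\varepsilon$ on $D$, if $D'$ is close enough to $D$.

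Take increasing finite partitions which generate the $\sigma$-field of the source. By martingale convergence, the divergences and Fisher informations of the grouped observations increase to those of $(P_\theta)$. Dini's theorem, applied to the extended functions, gives a grouped model $(P'_\theta)$ with $K_{P'}\ge(1-\varepsilon)K_P$ on $D'\times D'$. After discarding null cells, its log-probabilities have bounded derivatives up to order 4 on $D'$.

*Step 2: extension to $\mathbb R^m$.* Let $\pi:\mathbb R^m\to D'$ be a smooth map with bounded derivatives which is the identity on $D$. Define a source on $\mathbb R^m$ by observing a variable of law $P'_{\pi(\theta)}$ together with an independent vector of $m$ independent standard logistic variables shifted by $\theta-\pi(\theta)$. For $\theta\in D$ the shift vanishes, so this vector can be generated from $U$.

The extended source satisfies (R1). It also satisfies (R2): the first component has Lipschitz scores indexed by a compact set, and the logistic scores are translates of a bounded monotone function.

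At least one of $\pi(\theta)-\pi(\tau)$ and the difference of the shifts has norm at least $|\theta-\tau|/2$. Hence the divergence is at least $c\varphi(\theta,\tau)$, and the extended source is admissible.

*Step 3: censoring the target.* Let $H$ be the envelope of the target. Replace each observation $y$ with $H(y)>h_0$ by a symbol $*$. The censored model, with parameter $\pi(\theta)$, has bounded logarithmic derivatives. Its powers form a regular sequence, for the same reason as in Step 2.

Censoring does not increase divergences. By Theorem 1, a censored sample of size $\nu$ can be simulated exactly at a cost at most

$$\Big(\frac{\kappa_D(\theta)+\varepsilon}{1-\varepsilon}+o(1)\Big)\nu,$$

uniformly on $D$.

It remains to replace each $*$ by an independent draw from $Q_\theta(\,\cdot\mid H>h_0)$. If $\{H>h_0\}$ is a null set, there is nothing to do. Otherwise, apply Proposition 1 to the density of $Q_{\pi(\theta)}$ restricted to this set, with $M=1$ and $W=C(1+H)$. Its hypothesis holds with

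$$B(h_0)=\sup_{\theta\in D'}E_\theta[W^b;\ H>h_0],$$

which tends to 0 as $h_0\to\infty$.

One replacement costs at most $CB(h_0)/Q_\theta(H>h_0)$, and the expected number of replacements is $\nu Q_\theta(H>h_0)$. The added cost is at most $CB(h_0)\nu$. Since $b$ and $C$ do not depend on $h_0$, this is at most $\varepsilon\nu$ for large $h_0$. Letting $\varepsilon$ tend to zero slowly with $\nu$ proves part (2). $\square$

## Appendix A. The angular Gaussian constant

**(a)** Let $p=2$ and $(\lambda_1,\lambda_2)=(e^t,e^{-t})$ with $t>0$. We omit the common factor $i_{\mathbb F}p$ in (23) and (24). Then (24) is $\log\cosh t$.

In the real case, (23) is $\log\frac{1+\cosh t}2$. The ratio is at most 2, because $\cosh t\le\big(\frac{1+\cosh t}2\big)^2$.

In the complex case, (23) is $t\coth t-1$. The function $\frac32(t\coth t-1)-\log\cosh t$ tends to 0 as $t\to0$. Its derivative has the sign of

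$$\sinh3t+9\sinh t-12t\cosh t,$$

whose Taylor coefficients are non-negative. So the ratio is at most $3/2$.

Both bounds are approached as $t\to0$.

**(b)** Put $\alpha=1/i_{\mathbb F}$. The first moments of $\xi$ are

$$E\xi=\frac1p,\qquad E\xi^2=\frac{1+\alpha}{p(p+\alpha)},\qquad E\xi^3=\frac{(1+\alpha)(1+2\alpha)}{p(p+\alpha)(p+2\alpha)}.$$

Expanding the logarithms, we find that the ratio in (4) equals

$$\Big(1+\frac\alpha p\Big)\Big(1+\frac{2\alpha(p-2)}{3p(p+2\alpha)}\,x+O(x^2)\Big).$$

Its limit at $x=0$ is the ratio of Fisher informations. For $p\ge3$ the coefficient of $x$ is positive, which proves (b).

**(c)** Put $x=ps$. The ratio in (4) is $(1-a_p(s)/b_p(s))^{-1}$, where

$$a_p(s)=\log(1+s)-E\log(1+sp\xi),\qquad b_p(s)=\log(1+s)-p^{-1}\log(1+ps).$$

The variable $p\xi$ has mean 1 and converges in law to $|\zeta|^2$. Thus, for fixed $s$,

$$a_p(s)\to a_\infty(s)=\log(1+s)-E\log(1+s|\zeta|^2),\qquad b_p(s)\to\log(1+s).$$

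This shows that the lower limit of $\kappa_q^{\mathbb F}$ is at least the supremum in (5). That supremum exceeds 1 by Jensen's inequality. It is finite because the ratio in (5) tends to 1 as $s\to0$ and as $s\to\infty$.

Conversely, $|\zeta|^2$ has the law of $p\xi$ multiplied by an independent variable of mean 1. By Jensen's inequality, $a_p\le a_\infty$. For any $s_0>0$, we have $b_p(s)/\log(1+s)\to1$ uniformly on $s\ge s_0$. For $s\le s_0$, we use

$$a_\infty(s)\le\tfrac32s^2,\qquad b_p(s)=\int_0^s\frac{(p-1)t\,dt}{(1+t)(1+pt)}\ge\frac{(p-1)s^2}{2(1+s)(1+ps)}.$$

Together these bounds give

$$\limsup_{p\to\infty}\ \sup_{s>0}\frac{a_p(s)}{b_p(s)}\le\max\Big\{3s_0(1+s_0),\ \sup_{s>0}\frac{a_\infty(s)}{\log(1+s)}\Big\}.$$

Letting $s_0\to0$ proves (5). $\square$
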